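# Tight Price of Stability Bounds for Discrete Preference Games with Independent Private Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian potential method of Syrgkanis bounds the inefficiency of the best Bayes-Nash equilibrium by a product of two losses, one due to selfishness and one due to missing information. We show that the two losses can multiply in full. This happens in the model that he proposed for future study: discrete preference games with private opinions. Under complete information their price of stability is 2. We prove that the worst-case Bayesian price of stability, over all graphs, finite metrics and values of the trade-off parameter $\alpha$, is exactly 6 for independent opinions and exactly 4 for i.i.d. opinions. The upper bounds hold for every $\alpha\in(0,1)$. The lower bounds are approached as $\alpha\to1$ and as $\alpha\downarrow 1/2$, respectively, and hold for mixed equilibria too. We also show that the information gap of multicast games with independent, non-identical sources can be arbitrarily close to $5/2$, against the known upper bound of 3.

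## 1 Introduction

The *price of stability* [2] compares the best equilibrium of a game with the social optimum. It is usually bounded by the potential method: if the potential lies between $\lambda$ and $\mu$ times the social cost, then its minimizer is an equilibrium within a factor $\mu/\lambda$ of optimal.

Syrgkanis [17] extended this method to games with private types. There, even fully cooperative players may be unable to match a planner who sees all the types. Their loss is the *information gap* $\mathcal{IG}$, and he proved that the *Bayesian price of stability* satisfies
$$\mathrm{BPoS}\le \frac{\mu}{\lambda}\cdot\mathcal{IG}. \tag{1}$$
Each factor is clearly needed when the other equals 1. It is less clear whether a game can suffer both in full. A bad example for the potential method needs players who react so strongly to one another that all good equilibria unravel. A bad example for the information gap needs players who know little about what the others will do. One could hope that the losses only add.

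We study this question in the *discrete preference games* of Chierichetti, Kleinberg and Oren [5]. Each member of a social network holds an opinion in a metric space and chooses a point of that space to express. She pays $\alpha$ times the distance to her opinion, plus $1-\alpha$ times the total distance to her neighbors' choices. With commonly known opinions, the potential method gives a tight bound of 2. Opinions are naturally private, and [17] singles out the private-opinion version of this model as an open direction.

**Our Contributions.** We determine the worst-case Bayesian price of stability of these games.

| Opinions | Worst-case price of stability | Reference |
|---|---|---|
| commonly known | 2 | [5] |
| private, i.i.d. | **4** | Theorems 1 and 2 |
| private, independent | **6** | Theorems 1 and 3 |

Each entry is a supremum over graphs, finite metrics, opinions or their distributions, and $\alpha\in(0,1)$. Our upper bounds are met by pure equilibria and hold for every $\alpha$. Our lower bounds apply to all equilibria, pure or mixed. The value 4 is approached as $\alpha\downarrow1/2$, and the value 6 as $\alpha\to1$. We do not determine the worst case for each fixed $\alpha$. With arbitrarily correlated opinions no constant bound holds (Appendix A).

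The main result is the lower bound of 6. In its instances $\mu/\lambda=2$ and the information gap tends to 3. So (1) is asymptotically an equality with both factors above 1, and it cannot be replaced by $\mu/\lambda+\mathcal{IG}$. The construction is a long chain of hypercubes. Sincere behavior spreads along the chain and destroys every cheap equilibrium.

Finally, we consider the bound $\mathcal{IG}\le3$ that [17] proves for multicast games with independent sources. Using non-identical distributions, we show that it cannot be lowered below $5/2$ (Theorem 4). The exact constant there remains open.

**Related Work.** The cost of acting on local information was studied by Alon et al. [1]. Later work treats Bayesian network design with other cost functions [7] or other sharing rules [6]. Fujii [9] bounds an analogue of the information gap, and the price of stability, in Bayesian games with submodular welfare. Work on discrete opinions has addressed efficiency, dynamics and equilibrium computation under complete information [5, 8, 14]. We know of no earlier bound for discrete preference games with private opinions, beyond the lower bound of 2 inherited from [5].

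Several of our ingredients have precedents.

- Planning against a sampled type profile is the approach of [10, 17]. We analyze it with the multiflow theorem of Lovász and Cherkassky [4, 15] in place of strict cost shares.
- Providing one cheap solution for each possible profile is a device from lower bounds on cross-monotonic cost sharing [11, 12]. Its star-shaped version gives a multicast information gap approaching 2, and we know of no larger earlier lower bound.
- Attaching terminals to a graph that has no cheap partition into pieces of small diameter is the idea behind the integrality gap for 0-extension [3].
- Letting a behavior spread from a seed follows contagion arguments [16], and our chain of layers resembles spatial coupling [13].

## 2 Private Opinions and Quality of Best Bayes-Nash

**Definition 1 (Bayesian Discrete Preference Game).** The game consists of a finite simple graph $G=(V,E)$, a finite metric space $(X,d)$ and a parameter $\alpha\in(0,1)$. Each player $i\in V$ privately learns an opinion $t_i\in X$, drawn independently from a commonly known distribution, and chooses $z_i\in X$. We divide all costs by $\alpha$ and put $w=(1-\alpha)/\alpha$, so that her cost is
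$$C_i(\mathbf z;t_i)=d(t_i,z_i)+w\sum_{j\sim i}d(z_i,z_j).$$

The social cost and the exact potential of [5] are
$$C(\mathbf z;\mathbf t)=\sum_i d(t_i,z_i)+2w\sum_{ij\in E}d(z_i,z_j),\qquad \Phi(\mathbf z;\mathbf t)=\sum_i d(t_i,z_i)+w\sum_{ij\in E}d(z_i,z_j).$$

A strategy maps a player's own opinion to an action. A mixed strategy may also use private randomness. A profile $\mathbf s$ is a *Bayes-Nash equilibrium* if no player, with any opinion of positive probability, can lower her expected cost by changing her action. Write
$$K(\mathbf s)=\mathbb E[C(\mathbf s(\mathbf t);\mathbf t)],\qquad \Psi(\mathbf s)=\mathbb E[\Phi(\mathbf s(\mathbf t);\mathbf t)],\qquad \mathrm{OPT}=\mathbb E\big[\min_{\mathbf z}C(\mathbf z;\mathbf t)\big].$$
When $\mathrm{OPT}>0$, define
$$\mathrm{BPoS}=\min_{\mathbf s\text{ equilibrium}}\frac{K(\mathbf s)}{\mathrm{OPT}},\qquad \mathcal{IG}=\min_{\mathbf s}\frac{K(\mathbf s)}{\mathrm{OPT}}.$$

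**The Bayesian Potential Method.** A unilateral deviation changes $\Psi$ by exactly the change in the deviator's expected cost. Hence a pure profile $\mathbf s^*$ minimizing $\Psi$ is an equilibrium. Since $\frac12C\le\Phi\le C$,
$$K(\mathbf s^*)\le2\Psi(\mathbf s^*)\le2\Psi(\mathbf s)\quad\text{for every profile }\mathbf s. \tag{2}$$
In particular $\mathrm{BPoS}\le2\,\mathcal{IG}$, which is (1) for these games.

Say that player $i$ is *sincere* if $z_i=t_i$. Call her *stubborn* if $w\deg(i)<1$, and *pliable* otherwise.

**Observation 1.** Whatever the others do, a stubborn player who is not sincere strictly lowers both her cost and $\Phi$ by becoming sincere.

Indeed, she saves $d(t_i,z_i)$, and by the triangle inequality she loses at most $w\deg(i)\,d(t_i,z_i)$.

## 3 Bounding the Bayesian Price of Stability

**Theorem 1.** Every discrete preference game with independent opinions has a pure Bayes-Nash equilibrium of cost at most $6\cdot\mathrm{OPT}$. If the opinions are i.i.d., it has one of cost at most $4\cdot\mathrm{OPT}$.

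**High level idea.** Stubborn players are sincere, and pliable players follow an optimal solution for a sampled profile. We must bound the distance from a true opinion to this sampled solution. We pass through the sampled opinion of *another* player, since by independence it looks just like her true opinion. A multiflow chooses these other players so that no part of the optimum is charged too often.

Given a set $T$ of terminals in a graph, a *$T$-path* is a simple path between two distinct terminals with no terminal in its interior.

**Multiflow Theorem (Lovász [15], Cherkassky [4]).** In an undirected graph with nonnegative capacities and terminal set $T$, there are weights $f_P\ge0$ on the $T$-paths such that:

- the total weight through each edge is at most its capacity;
- for each $\tau\in T$, the total weight of paths ending at $\tau$ equals the minimum capacity of a cut separating $\tau$ from $T\setminus\{\tau\}$.

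*Proof of Theorem 1.* By (2), it suffices to find a profile with $\Psi\le3\,\mathrm{OPT}$, or with $\Psi\le2\,\mathrm{OPT}$ in the i.i.d. case.

Let $\mathbf z^*(\mathbf t)$ minimize $C(\cdot\,;\mathbf t)$. Obtain $\mathbf z(\mathbf t)$ from it by making every stubborn player sincere. By Observation 1, this does not increase $\Phi$.

*The network.* Each player $i$ has a terminal $\tau_i$, carrying the random point $t_i$. Each pliable player $j$ also has an inner node $\nu_j$, carrying $z_j(\mathbf t)$, and an edge $\tau_j\nu_j$ of capacity 1. For stubborn $i$ put $\nu_i=\tau_i$. For each $ij\in E$ add an edge $\nu_i\nu_j$ of capacity $w$.

Let $c_e$ be the capacity of $e$, and let $\mathrm{len}(e)$ be the expected distance between the points carried by its ends. For $a\in\{0,1,2\}$, let $F_a$ be the sum of $c_e\,\mathrm{len}(e)$ over the edges with exactly $a$ terminal ends. Then
$$F_0+F_1+F_2=\mathbb E[\Phi(\mathbf z(\mathbf t);\mathbf t)]\le\mathbb E[\Phi(\mathbf z^*(\mathbf t);\mathbf t)].$$
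Pliable players were not moved, so $F_0\le w\sum_{ij\in E}\mathbb E[d(z_i^*,z_j^*)]$. Adding the two bounds gives
$$2F_0+F_1+F_2\le \mathrm{OPT}. \tag{3}$$

*The multiflow.* The edges at $\tau_i$ have total capacity at most 1. We claim that they form a minimum cut between $\tau_i$ and the other terminals. Let $U\neq\{\tau_i\}$ contain $\tau_i$ and no other terminal. If $U$ contains an inner node $\nu_j$ with $j\ne i$, its cut contains $\tau_j\nu_j$, of capacity 1. Otherwise $i$ is pliable and $U=\{\tau_i,\nu_i\}$, whose cut has capacity $w\deg(i)\ge1$.

So the multiflow $f$ saturates every edge at a terminal. Call an edge with exactly one terminal end a *spoke*, and let $\mathcal P$ be the set of $T$-paths with at least two edges. Each path in $\mathcal P$ has a spoke at either end, and its other edges join inner nodes. Thus
$$\sum_{P\in\mathcal P:\,e\in P}f_P=c_e\ \text{ for each spoke }e,\qquad \sum_{P\in\mathcal P}f_P\,\mathrm{len}(P)\le F_0+F_1. \tag{4}$$

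*Independent opinions.* Draw an independent copy $\mathbf t'$ of $\mathbf t$. Let stubborn players be sincere, and let each pliable $j$ play $z_j(\mathbf t')$ whatever her opinion. Averaged over $\mathbf t'$, the value of $\Psi$ is $\sum_e c_e\,\mathrm{len}'(e)$. Here $\mathrm{len}'$ is defined like $\mathrm{len}$, but with each inner node $\nu_j$ carrying $z_j(\mathbf t')$. The two lengths differ only on spokes.

Let $P\in\mathcal P$ start with the spoke $e=\tau_i\nu_j$ and end at $\tau_k$. As $k\ne i$, the pairs $(t_i,t_k')$ and $(t_i,t_k)$ have the same distribution. Therefore
$$\begin{aligned}\mathrm{len}'(e)&\le \mathbb E[d(t_i,t'_k)]+\mathbb E[d(t'_k,z_j(\mathbf t'))]\\&=\mathbb E[d(t_i,t_k)]+\mathbb E[d(t_k,z_j(\mathbf t))]\le 2\,\mathrm{len}(P)-\mathrm{len}(e),\end{aligned}$$
where the last step is the triangle inequality along $P$. Multiply by $f_P$ and sum over both ends of all paths in $\mathcal P$. By (4),
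$$\sum_{e\text{ spoke}}c_e\,\mathrm{len}'(e)\le4(F_0+F_1)-F_1.$$
The average of $\Psi$ is thus at most $5F_0+3F_1+F_2$, which is at most $3\,\mathrm{OPT}$ by (3). Some fixed $\mathbf t'$ does at least as well as the average.

*I.i.d. opinions.* Let $\sigma$ be the expected distance between two independent opinions. Every $T$-path has length at least $\sigma$. Let stubborn players be sincere, and let all pliable players play one common, freshly sampled opinion. Inner edges now have length 0, and spokes have expected length $\sigma$. By (4) and (3), the average of $\Psi$ is
$$F_2+2\sigma\sum_{P\in\mathcal P}f_P\le F_2+2(F_0+F_1)\le2\,\mathrm{OPT}.$$
Again we can fix the sample. ∎

## 4 Matching Lower Bounds

In a mixed profile, the pairs $(t_j,z_j)$ are independent across players. So a player evaluates her actions against the unconditional distributions of her neighbors' actions.

### 4.1 I.i.d. opinions

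**Theorem 2.** For every $n\ge2$ there is an $n$-player game with i.i.d. opinions and $w=1-1/n$ in which every Bayes-Nash equilibrium $\mathbf s$, pure or mixed, satisfies
$$K(\mathbf s)\ge4(1-1/n)^3\,\mathrm{OPT}\qquad\text{and}\qquad K(\mathbf s)\ge2(1-1/n)^3\min_{\mathbf s'}K(\mathbf s').$$

*Proof.* Let $G$ be the path $1,\dots,n$, and let $m=2n$. The space $X$ consists of the points of $[m]$ and a *hub* for each $h\in[m]^n$. Distinct points of the same kind are at distance 2. A point $x\in[m]$ is at distance 1 from $h$ if it occurs in $h$, and at distance 3 otherwise. This is a metric: the only possible violation is $3>1+1$, but two steps of length 1 join points of the same kind.

Opinions are uniform on $[m]$. Sending everyone to the hub $\mathbf t$ shows that $\mathrm{OPT}\le n$. Sending everyone to a fixed point of $[m]$ shows that $\min K\le2n$.

We claim that in equilibrium everyone is always sincere. Player 1 is stubborn. Suppose that player $i-1$ is always sincere. Her expected distance from any point of $[m]$ is $2-2/m$, and from any hub it is at least $3-2n/m=2$. Now let player $i$ switch from some $y\ne t_i$ to $t_i$. She saves $d(t_i,y)$, loses nothing in expectation toward $i-1$, and loses at most $w\,d(t_i,y)$ toward $i+1$. This is a strict gain, so the claim follows by induction.

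The equilibrium cost is therefore $2w(n-1)(2-2/m)\ge4n(1-1/n)^3$. ∎

### 4.2 Non-identical opinions

**Theorem 3.** Let $m\ge20$ be an integer. For every $\alpha<1$ sufficiently close to 1 (depending on $m$), there is a game with parameter $\alpha$ and independent opinions in which every Bayes-Nash equilibrium $\mathbf s$, pure or mixed, satisfies
$$K(\mathbf s)\ge6\cdot\frac{m-10}{m+6}\cdot\mathrm{OPT}\qquad\text{and}\qquad K(\mathbf s)\ge2\cdot\frac{m-10}{m+4}\cdot\min_{\mathbf s'}K(\mathbf s').$$

**High level idea.** As before, the planner pays about 1 per player by picking the right hub, while a hub fixed in advance costs about 3. We give each player a total edge weight just below 3, so that sincere play costs almost 6 per player. Two cheaper outcomes must be excluded.

The first is agreement on a single possible opinion, which costs about 2 per player. To exclude it, we spread the players and their opinions over a hypercube of very high dimension with very short edges. A hub has a copy at every position, so the planner hardly notices. An opinion has only one position, and the players near it span few edges.

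The second is agreement on a fixed hub. To exclude it, we arrange the players in layers and let sincerity advance in two steps. A player abandons hubs once a third of her neighbors are sincere. She then becomes sincere herself once half of her neighbors are sincere and a further sixth have abandoned hubs, provided that few of the latter copy her action.

**Parameters.** Put $\delta=1/m$, $N=\lfloor(\frac12-3\delta)/w\rfloor$ and $\theta=wN$. For $\alpha$ close enough to 1, the weight $w$ is so small that
$$\tfrac12-4\delta\le\theta\le\tfrac12-3\delta\qquad\text{and}\qquad N\ge2m(5m^2)^m.$$
We will repeatedly use $1-2\theta\ge6\delta$ and $2w\le1/N$.

**The graph.** There are three *seed layers* $a,b,c$, followed by *numbered layers* $1,\dots,m$. Two numbered layers are adjacent if their numbers differ by 1, 2 or 3. Seeds $a$ and $b$ are adjacent to layers 1 and 2, and seed $c$ is adjacent to layers 1 and 3.

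Thus each seed is adjacent to two layers. Each numbered layer is adjacent to exactly three earlier layers and at most three later ones. There are $3m$ adjacent pairs of layers.

Each layer has one player at every *position* $u\in\{0,1\}^N$. Write $u_i$ for the position of player $i$, and $|u-v|$ for Hamming distance. Players $i$ and $j$ are neighbors if their layers are adjacent and $|u_i-u_j|=1$. A player therefore has $N$ neighbors, of total weight $\theta$, in each adjacent layer. Altogether,
$$|V|=(m+3)2^N,\qquad |E|=3mN2^N.$$

**The metric and the opinions.** Every point has a label and a position. There are two kinds of points.

- An *opinion point* $(i,x)$, for $i\in V$ and $x\in[m]$, has label $(i,x)$ and position $u_i$.
- A *hub* $(h,v)$, for $h\in[m]^V$ and $v\in\{0,1\}^N$, has label $h$ and position $v$.

Distinct labels of the same kind are at distance $d_0=2$. We set $d_0((i,x),h)=1$ if $h_i=x$, and $d_0((i,x),h)=3$ otherwise. As in Theorem 2, $d_0$ is a metric on labels. Hence
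$$d(y,y')=d_0(\mathrm{label}(y),\mathrm{label}(y'))+\delta\,|\mathrm{pos}(y)-\mathrm{pos}(y')|$$
is a metric on points. The opinion of player $i$ is $t_i=(i,x_i)$, where the $x_i$ are independent and uniform on $[m]$.

**Lemma 1.** $\mathrm{OPT}\le(m+6)2^N$ and $\min_{\mathbf s}K(\mathbf s)\le(3m+12)2^N$.

*Proof.* Suppose every player $i$ plays $(h,u_i)$, for a common $h$. The edges then contribute $2w\delta|E|=6\theta\,2^N\le3\cdot2^N$ to the social cost. The planner can take $h=(x_i)_{i\in V}$, which puts each player at distance 1 from her opinion. For an $h$ fixed in advance, that distance is at most 3. ∎

**Every equilibrium is almost sincere.** Fix an equilibrium, pure or mixed, and let
$$p_i=\Pr[z_i\ne t_i],\qquad q_i=\Pr[z_i\text{ is a hub}].$$
Let $\bar p_\ell$ and $\bar q_\ell$ be their averages over layer $\ell$, with $\bar q_{m+1}=0$. Let $M_\ell$ be the largest value of $\bar p$ among the seeds and the layers $1,\dots,\ell$. Seed players have $w\deg(i)=2\theta<1$, so $M_0=0$ by Observation 1.

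All the deviations we use have the following form. Suppose that $(t_i,z_i)=(t,y)$ has positive probability. Let $y'\ne y$ satisfy $d(t,y)-d(t,y')=d(y,y')=:D$. For each neighbor $j$, put
$$g_j=d(y,z_j)-d(y',z_j)\in[-D,D].$$
Since switching from $y$ to $y'$ is not profitable,
$$D+w\sum_{j\sim i}\mathbb E[g_j]\le0. \tag{5}$$
Moreover, for any $B\le D$,
$$\mathbb E[g_j]\ge B-2D\Pr[g_j<B]. \tag{6}$$

The first step shows that hubs are rare in the two layers following an almost sincere prefix.

**Lemma 2.** For $1\le\ell\le m$, both $\bar q_\ell$ and $\bar q_{\ell+1}$ are at most $2mM_{\ell-1}$.

*Proof.* Let $k\in\{\ell,\ell+1\}$ with $k\le m$. Layer $k$ is adjacent to at least two layers that precede $\ell$. Fix two of them. For a player $i$ in layer $k$, let $J$ be her $2N$ neighbors in these two layers. She has at most $4N$ other neighbors.

Suppose that $(t_i,z_i)=(t,y)$ has positive probability, where $y=(h,v)$ is a hub. For $j\in J$, consider the event $z_j=t_j\ne(j,h_j)$. It fails with probability at most $p_j+\delta$. When it holds, $d(y,z_j)=3+\delta|v-u_j|$. We choose $y'$ as follows.

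- If $t=(i,h_i)$, take $y'=t$, so that $D=1+\delta|v-u_i|$. On the event, $d(y',z_j)=2+\delta$. Since $|v-u_j|\ge|v-u_i|-1$, we get $g_j\ge D-2\delta$.
- Otherwise, let $i'$ be the player of layer $k$ at position $v$, and take $y'=(i',h_{i'})\ne t$. The move keeps the position and lowers the label distance to $t$ from 3 to 2, so it has the required form with $D=1$. On the event, $g_j=1$.

In both cases $D\ge1$, so (6) gives $\mathbb E[g_j]\ge D(1-4\delta-2p_j)$ for $j\in J$. Use $g_j\ge-D$ for the other neighbors, and divide (5) by $D$:
$$0\ge1+2\theta(1-4\delta)-4\theta-2w\sum_{j\in J}p_j\ge2\delta-\frac1N\sum_{j\in J}p_j.$$
So $q_i>0$ implies $\frac mN\sum_{j\in J}p_j\ge1$. In every case, then, $q_i\le\frac mN\sum_{j\in J}p_j$. Average over layer $k$. Each player of the two fixed layers is counted $N$ times, which gives $\bar q_k\le2mM_{\ell-1}$. ∎

The next step uses the hypercube. For a fixed $\ell$, call a pair of neighbors $(i,j)$, with $i$ in layer $\ell$ and $j$ in layer $\ell+1$, a *collision* if $z_i=z_j$ and $|\mathrm{pos}(z_i)-u_i|\le2m$.

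**Lemma 3.** For each $\ell$, every action profile has at most $(4m+1)2^N$ collisions.

*Proof.* In a collision, $u_i$ and $u_j$ differ in one coordinate. In that coordinate, the position of the common action differs from exactly one of them. Charge the collision to that player.

The collisions charged to a player use distinct coordinates, and in each of them her position differs from the position of her action. A charged player has at most $2m$ such coordinates if she is in layer $\ell$, and at most $2m+1$ if she is in layer $\ell+1$. ∎

The last step shows that opinion points other than one's own are also rare.

**Lemma 4.** For $1\le\ell\le m$,
$$\bar p_\ell-\bar q_\ell\le m\Big(3M_{\ell-1}+\bar q_{\ell+1}+\frac{4m+1}{N}\Big).$$

*Proof.* Let $i$ be in layer $\ell$. Let $J$ be her $3N$ neighbors in earlier layers. Let $J'$ be her neighbors in layer $\ell+1$, of which there are $N$, or none if $\ell=m$. She has at most $2N$ other neighbors.

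Suppose that $(t_i,z_i)=(t,y)$ has positive probability, where $y\ne t$ is an opinion point. Take $y'=t$. Then $D=2+\delta r$, where $r=|\mathrm{pos}(y)-u_i|$. We claim that
$$\sum_{j\in J}p_j+\sum_{j\in J'}\Big(q_j+\mathbf 1[r\le2m]\Pr[z_j=y]\Big)\ge\delta N. \tag{7}$$
Denote the left side by $S$.

For $j\in J$, the event $z_j=t_j\ne y$ fails with probability at most $p_j+\delta$. When it holds, $d(y,z_j)\ge2+\delta(r-1)$ and $d(t,z_j)=2+\delta$. By (6),
$$\mathbb E[g_j]\ge D-2-2\delta-2D(p_j+\delta)\qquad(j\in J). \tag{8}$$

*Case $r>2m$.* Here $D>4$. Use (8) on $J$, and $g_j\ge-D$ for the at most $3N$ remaining neighbors. Then (5) gives
$$0\ge D-6\theta(1+\delta+\delta D)-\frac{DS}{N}.$$
Since $6\theta\le3$ and $m\ge20$, we get $S/N\ge1-\frac34(1+\delta)-3\delta\ge\frac14-4\delta\ge\delta$.

*Case $r\le2m$.* Let $j\in J'$, and suppose that $z_j$ is an opinion point other than $y$. Its label is at distance 2 from that of $y$, and at distance at most 2 from that of $t$. So $g_j\ge-\delta r=-(D-2)$. By (6),
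$$\mathbb E[g_j]\ge-(D-2)-2D\big(q_j+\Pr[z_j=y]\big)\qquad(j\in J').$$
Combine this with (8), and with $g_j\ge-D$ for the other neighbors. Then (5) gives
$$\begin{aligned}0&\ge D+3\theta(D-2-2\delta-2\delta D)-\theta(D-2)-2\theta D-\frac{DS}N\\&=(1-2\theta)D+2\theta(D-2)-6\theta\delta(1+D)-\frac{DS}N.\end{aligned}$$
Since $D\ge2$, we get $S/N\ge6\delta-\frac92\delta\ge\delta$. This proves (7).

Multiply (7) by the probability of $(t,y)$, and sum over all such pairs. Their total probability is $p_i-q_i$. Because $z_j$ is independent of $(t_i,z_i)$,
$$p_i-q_i\le\frac mN\Big(\sum_{j\in J}p_j+\sum_{j\in J'}q_j+\sum_{j\in J'}\Pr[(i,j)\text{ is a collision}]\Big).$$
Average over layer $\ell$ and apply Lemma 3. ∎

*Proof of Theorem 3.* Lemmas 2 and 4 give
$$\bar p_\ell\le(5m+2m^2)M_{\ell-1}+\frac{m(4m+1)}N.$$
Hence $M_\ell\le5m^2(M_{\ell-1}+1/N)$. As $M_0=0$, the choice of $N$ yields $M_m\le2(5m^2)^m/N\le\delta$.

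Two sincere neighbors are at distance at least 2, so $\mathbb E[d(z_i,z_j)]\ge2(1-p_i-p_j)$ for every edge $ij$. The edges between two adjacent layers form a regular bipartite graph. Their average expected length is therefore at least $2(1-2\delta)$. It follows that
$$K(\mathbf s)\ge2w\cdot3mN2^N\cdot2(1-2\delta)=12\theta(m-2)2^N\ge6(m-10)2^N,$$
where we used $12\theta\ge6(1-8/m)$. Lemma 1 completes the proof. ∎

**Corollary 1.** There are discrete preference games with independent opinions along which $(\mathcal{IG},\mathrm{BPoS})\to(3,6)$, and games with i.i.d. opinions along which $(\mathcal{IG},\mathrm{BPoS})\to(2,4)$. In both families, (1) with $\mu/\lambda=2$ is asymptotically an equality.

*Proof.* In the games of Theorem 3, Theorem 1 gives $\mathrm{BPoS}\to6$ as $m\to\infty$. The second inequality of Theorem 3, together with $\mathrm{BPoS}\le2\,\mathcal{IG}$, gives $\mathrm{BPoS}/\mathcal{IG}\to2$. The games of Theorem 2 are treated in the same way. ∎

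## 5 The Information Gap in Multicast Games

In a *Bayesian multicast game* [17], each player privately draws a source in an undirected graph with edge costs, and chooses a path from it to a common root. The social cost is the total cost of the edges used. The quantities $K$, $\mathrm{OPT}$ and $\mathcal{IG}$ are defined as before.

**Theorem 4.** For every $\eta>0$ there is a Bayesian multicast game with independent, non-identical sources and $\mathcal{IG}\ge5/2-\eta$.

*Proof.* There are $2k$ players, grouped into $k$ pairs of *partners*. The source of player $i$ is uniform among $m$ vertices $(i,1),\dots,(i,m)$. For each $h\in[m]^{2k}$, add a tree $T_h$ consisting of:

- a new *center*, joined to the root at cost 5;
- for each pair, a new *fork*, joined to the center by a *stem* of cost 2;
- for each pair $\{i,j\}$, two *legs* of cost 3, joining its fork to $(i,h_i)$ and $(j,h_j)$.

The trees are edge-disjoint. Every source profile has its own tree, so $\mathrm{OPT}\le8k+5$.

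Let $\mathbf s$ minimize $K$. We may assume that it is pure and uses simple paths. Each source is within distance 10 of the root, so $K(\mathbf s)\le20k$.

Let $p_{ie}$ be the probability that player $i$ uses edge $e$, and let $x_e=\sum_ip_{ie}$. The edge is used with probability
$$\pi_e=1-\prod_i(1-p_{ie})\ge\max\Big\{1-\exp(-x_e),\ \max_ip_{ie}\Big\}.$$
Writing $c_e$ for its cost, we have $K(\mathbf s)=\sum_ec_e\pi_e$.

Fix $\gamma\in(0,1)$. Call $e$ *heavy* if $x_e\ge\gamma$, and *light* otherwise. A light edge has $\pi_e\ge(1-\gamma)x_e$. A heavy edge has $\pi_e\ge\gamma/2$ and $c_e\ge2$, so there are at most $20k/\gamma$ heavy edges.

Call a source *typical* if no tree containing it has a heavy edge. Each tree contains exactly one source of each player. So a player's source is typical with probability at least $1-20k/(\gamma m)$.

We now charge players for the edges they use. A player $i$ with partner $j$ is charged:

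- $c_e$ for a light edge;
- $c_e$ for a heavy leg at a source vertex of $j$;
- $c_e/2$ for a heavy stem of the pair $\{i,j\}$;
- nothing for any other heavy edge.

The total expected charge on a light edge is $c_ex_e$. On a heavy edge it is at most $c_e\max_ip_{ie}$. Hence the expected sum of all charges is at most $K(\mathbf s)/(1-\gamma)$.

We claim that a player with a typical source is charged at least 10. Her path starts with a leg of some tree $T_h$, all of whose edges are light. At the fork there are two possibilities.

- She takes the stem. She then continues either to the root, or along another stem and a leg of $T_h$. Either way she is charged at least 10.
- She takes the other leg, and reaches a source vertex of her partner with a charge of 6. She must leave it by another leg, for which she is charged 3 whether it is light or heavy. To reach the root she must later use a stem of her own pair, for which she is charged at least 1.

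Therefore
$$\mathcal{IG}\ge(1-\gamma)\Big(1-\frac{20k}{\gamma m}\Big)\frac{20k}{8k+5}.$$
Take $k$ large, $\gamma$ small, and then $m$ large. ∎

The bound also holds for complete graphs with metric costs. Passing to the metric closure changes neither $\mathrm{OPT}$ nor $\min K$, since each new edge can be replaced by a fixed shortest path.

## A The Role of the Assumptions

**Correlated opinions.** Theorem 1 fails for arbitrary joint distributions. Take a star with $k$ leaves, $w=1$, and $X=\{0,1\}$ with $d(0,1)=1$. The center has opinion 0, and the leaves share a single fair coin as their opinion.

The planner can have everyone follow the coin, so $\mathrm{OPT}\le1/2$. Under any strategy profile, the center's action is independent of the coin. By the triangle inequality, each leaf then pays at least $1/2$ in expectation. Hence $\mathrm{BPoS}\ge\mathcal{IG}\ge k$.

**I.i.d. opinions with $\alpha\le1/2$.** Theorem 2 needs $\alpha>1/2$. If $\alpha\le1/2$, then $w\ge1$, and only isolated players are stubborn. The profile built in the i.i.d. part of Theorem 1 is then itself an equilibrium: a pliable player who moves a distance $D$ from the common point saves at most $D$ and loses at least $wD$. All edges have length 0 in this profile, so its cost is $K=\Psi\le2\,\mathrm{OPT}$.
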